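# HOW MUCH ILLIQUIDITY CAN A SEMISTATIC HEDGE BEAR?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study super-replication with $N$ trading dates, bounded volatility, quadratic trading costs with coefficient $\Lambda_N\to\infty$, and calls of all strikes priced by a compactly supported law. For bounded, uniformly continuous payoffs that are invariant under time changes, we find the limit of the prices whenever $\Lambda_N/\sqrt N$ converges in $[0,\infty]$. If $\Lambda_N=o(\sqrt N)$, the limit is the frictionless model-free price. At the order $\sqrt N$ a penalty appears, integrated against the total variation of the price path. In this critical regime we price the one-touch option explicitly. For capped lookback options, under a condition on the upper tail of the law, the first-order liquidity premium is $4/9$ times a weighted Fisher information of the frictionless one-touch prices.

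*2020 Mathematics Subject Classification*: Primary 91G20; Secondary 60G40, 60G44.

*Key words and phrases*: semistatic hedging, illiquidity, scaling limit, Azéma–Yor martingale, Burkholder method.

## 1. Introduction

Call prices alone give sharp bounds for options on the running maximum. This was shown by Hobson [9] and by Brown, Hobson and Rogers [6], using the embedding of Azéma and Yor [2]. Their hedges sell stock at the moment a new maximum is reached, which is expensive if the stock is illiquid. Rygiel [12] studied a discrete time market that combines static option positions, convex trading costs and bounded returns. In that market the price has a finite speed, so the hedger has some time to spread an order. It is natural to ask how large the costs may be before the classical bounds fail, and what replaces these bounds when they do.

The closest results are of two kinds. For markets without options, scaling limits under quadratic costs were obtained by Dolinsky and Soner [7], by Bank, Dolinsky and Gökay [3], and, without truncation of the costs, by Dolinsky and Zouari [8]. There the cost coefficient is fixed, and the limit is a martingale control problem with a penalty on volatility. For markets with options, transport problems with frictions were studied by Rai [11] and by Bayraktar, Deng, Huang and Norgilas [5]. In [5] the number of dates is fixed, and the premium over the frictionless price is shown to be at most linear in the cost coefficient when a bounded frictionless hedge exists.

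We answer the question by letting the cost coefficient grow with the number $N$ of dates. The threshold is $\sqrt N$. It lies strictly between the constant order of [3, 7, 8] and the order $N$ that corresponds to charging the squared trading rate in continuous time. At the threshold the worst-case prices are no longer martingales. For the options treated below, they are obtained by adding spikes to the Azéma–Yor martingale.

Section 2 studies the limiting models, and Section 3 proves the limit theorem. Sections 4 and 5 deal with one-touch and lookback options. The main tool of Section 5 is an explicit special function in the sense of Burkholder (see [10]). It takes the place of the pathwise Doob inequalities of [1].

We use the market of [12]. Fix $s_0>0$ and $0\le\underline\sigma<\overline\sigma$. Put $h=\overline\sigma/\sqrt N$, $\kappa=\underline\sigma/\overline\sigma$ and
$$\Omega_N:=\{(x_1,\dots,x_N):\kappa h\le|x_n|\le h\},\qquad S_n:=s_0\exp(x_1+\dots+x_n).$$
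The canonical filtration is $(\mathcal F_n)$. Three kinds of instruments are traded:

- A savings account with zero interest.
- The stock $S$. An order of value $\beta$ incurs the cost $\Lambda_N\beta^2$, where $\Lambda_N>0$.
- Calls with maturity $N$ and any strike $K$, at the prices $C(K)=\int(x-K)^+\mu(dx)$.

Throughout, $\mu$ is a probability measure with mean $s_0$ whose support has extreme points $l,r$ with $0<l<s_0<r<\infty$. We do not require $\mu$ to be the terminal law of a martingale obeying the volatility bounds.

A semistatic strategy consists of an initial capital $v$, a predictable process $\gamma$ with $\gamma_0=0$, and finitely many call positions $\delta_j$. Its terminal value is
$$V_N=v+\sum_{n=0}^{N-1}\Big[\gamma_{n+1}(S_{n+1}-S_n)-\Lambda_N\big((\gamma_{n+1}-\gamma_n)S_n\big)^2\Big]+\sum_j\delta_j\big((S_N-K_j)^+-C(K_j)\big).$$
Payoffs are functions $\Phi$ of a positive continuous path on $[0,1]$. By $[y_0,\dots,y_n]$ we denote the polygonal path with value $y_i$ at time $i/n$.

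**DEFINITION 1.1.** The *super-replication price* $p_N(\Phi)$ is the infimum of the initial capitals of the strategies with $V_N\ge\Phi([S_0,\dots,S_N])$ on $\Omega_N$. A payoff is *regular* if it is bounded, uniformly continuous in the supremum norm, and satisfies $\Phi(s\circ\varphi)=\Phi(s)$ for all continuous nondecreasing surjections $\varphi$ of $[0,1]$.

Bounded Lipschitz functions of the maximum, the minimum, the largest drawdown and the terminal value are regular. Asian payoffs are not.

**DEFINITION 1.2.** A *model* is a positive adapted process $(S_t)_{t\in[0,1]}$, on a space with a filtration $(\mathcal G_t)$ satisfying the usual conditions, such that $S_0=s_0$, $S_1\sim\mu$, and $\ln S$ is Lipschitz with a deterministic constant. With $M_t=\mathbb E(S_1\,|\,\mathcal G_t)$ taken càdlàg, put
$$D_t:=\frac{M_t-S_t}{S_t},\qquad \mathcal E(S):=\mathbb E\int_0^1D_t^2\,|d\ln S_t|.$$
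Let $\mathcal M$ be the class of continuous martingales $Z$ with $Z_0=s_0$ and $Z_1\sim\mu$. Define
$$P_0(\Phi):=\sup_{Z\in\mathcal M}\mathbb E\Phi(Z),\qquad P_\lambda(\Phi):=\sup_{\text{models }S}\Big\{\mathbb E\Phi(S)-\frac{\mathcal E(S)}{4\lambda}\Big\},\quad 0<\lambda\le\infty.$$

Thus $P_0$ is the frictionless model-free price, while $P_\infty$ carries no penalty. Our main result is the following.

**THEOREM 1.3.** *Suppose that $\Lambda_N\to\infty$ and $\overline\sigma\Lambda_N/\sqrt N\to\lambda\in[0,\infty]$. Then for every regular payoff*
$$\lim_{N\to\infty}p_N(\Phi)=P_\lambda(\Phi).$$

To describe options on the maximum, let
$$q(z):=\inf_{K<z}\frac{C(K)}{z-K},\qquad J(b,z):=\int_b^z\frac{(x-b)^2}{x^3}\,dx=\ln\frac zb+\frac{2b}z-\frac{b^2}{2z^2}-\frac32\quad(b\le z).$$
Here $q(z)$ is the frictionless price from [6, 9] of the one-touch option with barrier $z$.

**THEOREM 1.4.** *Suppose that $\overline\sigma\Lambda_N/\sqrt N\to\lambda\in(0,\infty)$, and let $B>s_0$. Then*
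$$\lim_{N\to\infty}p_N\big(\mathbf 1_{\{\max s\ge B\}}\big)=\sup_{s_0\le b\le B}q(b)\Big(1-\frac{J(b,B)}{2\lambda}\Big).$$
*If $B<r$, this limit is strictly greater than $q(B)$.*

In particular, the threshold $\sqrt N$ is sharp. The last result expands the limit price of a capped lookback option.

**THEOREM 1.5.** *Let $\Phi(s)=\int_{s_0}^{\max s}f(z)\,dz$, where $f\ge0$ is a bounded Borel function vanishing above some $z^*$. Assume that either*

(i) *$z^*<r$, or*

(ii) *$\mu(\{r\})=0$ and $\int_{s_0}^rq'(z)^2/q(z)\,dz<\infty$.*

*Then, as $\lambda\downarrow0$,*
$$P_\lambda(\Phi)=P_0(\Phi)+\frac49\,\lambda\int_{s_0}^rz^3f(z)^2\,\frac{q'(z)^2}{q(z)}\,dz+o(\lambda).$$

The constant has an informal reading, which is not used in the proofs. Hobson's hedge sells $f|q'|q^{-1}dz$ shares when the maximum rises by $dz$. If the price rises at full speed, this costs $\lambda z^3f^2(q'/q)^2dz$, and the level $z$ is reached with probability $q(z)$. The integral above, multiplied by $\lambda$, is therefore the cost of executing the classical hedge without delay. Optimal hedging saves five ninths of it, whatever $\mu$ and $f$ are.

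## 2. Continuous time models

Let $\Phi$ be regular, with modulus of continuity $\omega_\Phi$. Suppose that $0=t_0\le\dots\le t_n=1$, and that on each $[t_{i-1},t_i]$ the path $s$ stays within $\eta$ of both $y_{i-1}$ and $y_i$. The time change $\varphi=[t_0,\dots,t_n]$ gives
$$|\Phi(s)-\Phi([y_0,\dots,y_n])|\le\omega_\Phi(\eta).\tag{1}$$
Next, if $\epsilon,\delta\in(0,1]$ and $|\ln(s/s')|\le\delta$, then
$$\Big(\frac ms-1\Big)^2\le(1+\epsilon)e^{2\delta}\Big(\frac m{s'}-1\Big)^2+\frac{8\delta^2}\epsilon,\tag{2}$$
because $m/s-1=(s'/s)(m/s'-1)+(s'/s-1)$.

If $Y_0,\dots,Y_n$ is adapted to $(\mathcal H_i)$, we equip $[Y_0,\dots,Y_n]$ with the completed filtration $\mathcal G_t=\mathcal H_i$ for $(i-1)/n\le t<i/n$, and $\mathcal G_1=\mathcal H_n$. If $Y$ is a martingale with $Y_0=s_0$ and $Y_n\sim\mu$, this polygon is a model with $M=Y_i$ on its $i$-th edge. Hence
$$\mathcal E([Y_0,\dots,Y_n])\le l^{-3}\sum_i\mathbb E|Y_i-Y_{i-1}|^3.\tag{3}$$

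**LEMMA 2.1.** *Let $S$ be a model, $\tau\le1$ a stopping time, and $\rho_u=\inf\{t\ge\tau:\int_\tau^t|d\ln S|\ge u\}\wedge1$. For $\epsilon,\delta\in(0,1]$,*
$$\mathbb ED_\tau^2\le\frac{(1+\epsilon)e^{2\delta}}\delta\,\mathbb E\int_\tau^{\rho_\delta}D^2\,|d\ln S|+\frac{8\delta^2}\epsilon.\tag{4}$$
*In particular, $\mathbb ED_\tau^2\le23\,\mathcal E(S)^{2/3}$ whenever $\mathcal E(S)\le1$.*

*Proof.* For $u\le\delta$, Jensen's inequality and (2) give
$$\mathbb ED_\tau^2\le\mathbb E(M_{\rho_u}/S_\tau-1)^2\le(1+\epsilon)e^{2\delta}\,\mathbb ED_{\rho_u}^2+8\delta^2/\epsilon.$$
Since $D_1=0$, we have $\int_0^\delta D_{\rho_u}^2du=\int_\tau^{\rho_\delta}D^2|d\ln S|$. Averaging over $u$ proves (4). For the last claim take $\epsilon=1$ and $\delta=\mathcal E(S)^{1/3}$, or let $\delta\downarrow0$ if $\mathcal E(S)=0$. ∎

**LEMMA 2.2.** *Let $Z\in\mathcal M$ and let $\tau_1,\dots,\tau_m\le1$ be stopping times, $m\ge0$. For every $\delta\in(0,r-l]$ there are stopping times $0=\theta_0\le\dots\le\theta_n=1$, whose values include $\tau_1,\dots,\tau_m$, such that the model $Z^\delta=[Z_{\theta_0},\dots,Z_{\theta_n}]$ satisfies*
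$$\int_0^1|d\ln Z^\delta|\le\frac c\delta,\qquad\mathcal E(Z^\delta)\le c\delta,\qquad\mathbb E\max_i\operatorname*{osc}_{[\theta_{i-1},\theta_i]}Z\le c\delta.$$
*The constant $c$ depends only on $l,r,m$. In particular, $\mathbb E\Phi(Z^\delta)\to\mathbb E\Phi(Z)$ as $\delta\downarrow0$ for regular $\Phi$.*

*Proof.* Put $R=r-l$ and $\delta_j=2^j\delta$. Let $j^*$ be the first index with $\delta_{j^*}>R$. We sample $Z$ in stages $j=0,\dots,j^*$. Stage $j$ has
$$n_j=\lceil4R^2/\delta_j^2\rceil\le8R^2/\delta_j^2$$
steps. Each of them lasts until $Z$ has moved by $\delta_j$, or until time 1. The last stage ends at time 1, because $Z$ takes values in $[l,r]$.

If a stage ends before time 1, its squared increments sum to at least $4R^2$. The conditional expectation of this sum at the start of the stage is at most $R^2$. So stage $j$ starts before time 1 with probability at most $4^{-j}$. The oscillations $O_i$ of $Z$ over the steps therefore satisfy
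$$\sum_iO_i\le\sum_j2n_j\delta_j\le\frac{32R^2}\delta,\qquad\mathbb E\sum_iO_i^3\le\sum_j4^{-j}n_j(2\delta_j)^3\le128R^2\delta,$$
and $\mathbb E\max_iO_i\le\sum_j4^{-j}2\delta_j\le4\delta$.

Now add $\tau_1,\dots,\tau_m$ and arrange all the times in increasing order. This cuts each step into at most $m+1$ pieces. The assertions follow from (3) and (1). ∎

**LEMMA 2.3.** *For regular $\Phi$, the function $\lambda\mapsto P_\lambda(\Phi)$ is nondecreasing and continuous on $[0,\infty]$.*

*Proof.* Lemma 2.2 gives $P_0\le P_\lambda$. On $(0,\infty]$ the function is a finite supremum of nonincreasing affine functions of $1/\lambda$, so it is nondecreasing and continuous there.

As $\lambda\downarrow0$, nearly optimal models satisfy $\mathcal E(S)\to0$, since $\Phi$ is bounded. Given such a sequence of models, it suffices to find martingales $Z\in\mathcal M$ with $\mathbb E\Phi(Z)-\mathbb E\Phi(S)\to0$.

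Apply Lemma 2.1 at the first time when $|D|$ exceeds a given level. This shows that $\sup_t|D_t|\to0$ in probability. Since $l\le M\le r$, also $\sup_t|M_t-S_t|\to0$ in probability. Choose $n$, depending on the model, so that the oscillation of $S$ on intervals of length $1/n$ tends to zero uniformly. Put $Y_0=s_0$ and $Y_i=M_{i/n}$ for $i\ge1$. Then $Y$ is a martingale in its own filtration,
$$\mathbb E\Phi([Y_0,\dots,Y_n])-\mathbb E\Phi(S)\to0,\qquad\text{and}\qquad\Delta:=\max_i|Y_i-Y_{i-1}|\to0\text{ in probability}.$$

We interpolate $Y$ as in Bass [4]. Realize its law on Wiener space, with $Y_i$ a function of $Y_0,\dots,Y_{i-1}$ and $W_{i/n}-W_{(i-1)/n}$. Then $Z_t=\mathbb E(Y_n\,|\,\mathcal F_t^W)$ belongs to $\mathcal M$, and $Z_{i/n}=Y_i$.

Fix $\eta>0$. Let $O_i$ be the supremum of $|Z_t-Y_{i-1}|$ over the $i$-th interval. Let $H_i$ be the event that the first $i-1$ increments of $Y$ have modulus at most $\eta$. Doob's inequality for the submartingale $(|Z_t-Y_{i-1}|-\eta)^+\mathbf 1_{H_i}$ gives
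$$\mathbb P(H_i,\ O_i>2\eta)\le\frac r\eta\,\mathbb P(H_i,\ |Y_i-Y_{i-1}|>\eta).$$
The events on the right are disjoint, so
$$\mathbb P(\max_iO_i>2\eta)\le(1+r/\eta)\,\mathbb P(\Delta>\eta)\to0.$$
An application of (1) finishes the proof. ∎

## 3. Proof of the main result

Let $\mathcal P_N$ be the set of Borel probability measures on $\Omega_N$ under which $S_N\sim\mu$. Under a measure $\mathbb P$ on $\Omega_N$ write $D_n=\mathbb E_{\mathbb P}(S_N\,|\,\mathcal F_n)/S_n-1$. For regular $\Phi$,
$$p_N(\Phi)=\sup_{\mathbb P\in\mathcal P_N}\mathbb E_{\mathbb P}\Big[\Phi([S_0,\dots,S_N])-\frac1{4\Lambda_N}\sum_{n=0}^{N-1}D_n^2\Big].\tag{5}$$
This is the formula of [12, Theorem 1.3]. The proof given there passes through finite trees, on which a continuum of call prices cannot in general be matched, so we include a derivation.

By [3, Theorem 2.2], the price of a continuous claim in the market without options is the right-hand side of (5) with the supremum taken over all probability measures on $\Omega_N$. Apply this to $\Phi$ minus a static position, adding a constant to make the claim nonnegative, and minimize over static positions. We have
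$$\mathbb E_{\mathbb P}D_n^2=\sup_u\mathbb E_{\mathbb P}\big[2u\,(S_N/S_n-1)-u^2\big],$$
where $u$ runs over continuous functions of $x_1,\dots,x_n$. So the penalty is convex and weakly lower semicontinuous on the compact set of all probability measures. Sion's theorem [13] lets us exchange the infimum and the supremum. The infimum over static positions is $-\infty$ unless $\mathbb P\in\mathcal P_N$, and (5) follows.

We begin with the upper bound. Fix $\epsilon\in(0,1]$ and let $h\le1$. Under $\mathbb P\in\mathcal P_N$ the polygon $\tilde S=[S_0,\dots,S_N]$ is a model. By (2), $D_N=0$ and $Nh^2=\overline\sigma^2$,
$$\mathcal E(\tilde S)\le h\Big((1+\epsilon)e^{2h}\sum_{n=0}^{N-1}\mathbb E_{\mathbb P}D_n^2+\frac{8\overline\sigma^2}\epsilon\Big).$$
With $\lambda_N=(1+\epsilon)e^{2h}h\Lambda_N$, formula (5) gives
$$p_N(\Phi)\le P_{\lambda_N}(\Phi)+\frac{2\overline\sigma^2}{\epsilon\Lambda_N}.$$
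Let $N\to\infty$ and then $\epsilon\downarrow0$. Lemma 2.3 yields $\limsup p_N(\Phi)\le P_\lambda(\Phi)$.

The lower bound rests on the following estimate.

**LEMMA 3.1.** *There are $N_0$ and $c_0$, depending only on $\underline\sigma,\overline\sigma$, with the following property. If $N\ge N_0$, $\epsilon\in(0,1]$, and $S$ is a model bounded by a constant $L$ with $\int_0^1|d\ln S|\le Nh/2$, then for regular $\Phi$*
$$p_N(\Phi)\ge\mathbb E\Phi(S)-\frac{(1+\epsilon)e^{2h}}{4h\Lambda_N}\,\mathcal E(S)-\frac{c_0}{\epsilon\Lambda_N}-\omega_\Phi(c_0Lh).$$

*Proof.* Put $\theta_0=0$ and
$$\theta_{n+1}=\inf\{t>\theta_n:|\ln(S_t/S_{\theta_n})|=h\}\wedge1.$$
Let $\nu$ be the first index with $\theta_\nu=1$. Then $\nu-1\le N/2$. Set $\hat S_n=S_{\theta_n}$ for $n<\nu$. At least $N/2$ steps remain, and $|\ln(S_1/\hat S_{\nu-1})|\le h$.

We use the remaining steps to reach $S_1$ exactly. If their number is odd, first make one log-return $h$. Group the others in pairs. Two admissible log-returns of opposite signs can have any sum of modulus at most $(1-\kappa)h$. For large $N$ we may therefore divide the remaining logarithmic distance, which is at most $2h$, equally among the pairs. Then
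$$\hat S_N=S_1,\qquad|\ln(\hat S_n/S_1)|\le3h\quad\text{for }n\ge\nu.$$
The process $\hat S$ is adapted to $(\mathcal G_{\theta_n})$, and the law $\mathbb P$ of its log-returns belongs to $\mathcal P_N$. By (1), the payoffs of $S$ and $[\hat S_0,\dots,\hat S_N]$ differ by at most $\omega_\Phi(c_0Lh)$.

Apply (4) with $\tau=\theta_n$ and $\delta=h$, noting that $\rho_h\le\theta_{n+1}$. Together with Jensen's inequality this gives, for $3h\le1$,
$$\sum_{n<N}\mathbb E_{\mathbb P}D_n^2\le\sum_{n<N}\mathbb E\Big(\frac{M_{\theta_n}}{\hat S_n}-1\Big)^2\le\sum_{n<N}\mathbb ED_{\theta_n}^2+36Nh^2\le\frac{(1+\epsilon)e^{2h}}h\,\mathcal E(S)+\frac{44\overline\sigma^2}\epsilon.$$
The claim follows from (5). ∎

Suppose $\lambda>0$. Since $Nh\to\infty$, Lemma 3.1 applies to any fixed model for large $N$. Letting $N\to\infty$ and $\epsilon\downarrow0$, we get $\liminf p_N(\Phi)\ge P_\lambda(\Phi)$.

Suppose $\lambda=0$, and let $Z\in\mathcal M$. Apply Lemma 3.1 to the model $Z^\delta\le r$ of Lemma 2.2, with $\delta=2c/(Nh)$. Since
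$$\frac{\mathcal E(Z^\delta)}{h\Lambda_N}\le\frac{2c^2}{\overline\sigma^2\Lambda_N}\to0,$$
we get $\liminf p_N(\Phi)\ge\mathbb E\Phi(Z)$. This proves Theorem 1.3. ∎

## 4. One-touch options

We first collect some facts about $q$. It is nonincreasing and upper semicontinuous. It equals 1 on $(-\infty,s_0]$ and 0 on $(r,\infty)$. If $S_1\sim\mu$ and $\mathbb P(A)>0$, then $C(K)\ge\mathbb E[(S_1-K)\mathbf 1_A]$ for all $K$, and so
$$\mathbb P(A)\le q\big(\mathbb E(S_1\,|\,A)\big).\tag{6}$$
By optional sampling, $\mathbb P(\max Z\ge z)\le q(z)$ for $Z\in\mathcal M$. We use the known fact that the Azéma–Yor martingale $Z^*\in\mathcal M$ attains equality for every $z$ (see [2, 6, 9]).

For $s_0<z<r$, the infimum defining $q(z)$ is positive and is attained at some $\xi(z)\in[l,z)$. Since $q\le1$, we have $z-\xi(z)\ge C(\xi(z))\ge C(z)$. The function $C(\xi(z))/(\,\cdot-\xi(z))$ dominates $q$ to the right of $\xi(z)$ and agrees with it at $z$. Hence $q$ is locally Lipschitz on $(-\infty,r)$, and almost everywhere on $(s_0,r)$
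$$k(z):=-\frac{q'(z)}{q(z)}=\frac1{z-\xi(z)}\in\Big[\frac1{r-l},\frac1{C(z)}\Big].\tag{7}$$

For a model $S$, let $\bar S$ be its running maximum. For $z\ge s_0$, let $\tau_z$ be the first hitting time of $z$, with $\inf\emptyset=\infty$. Put
$$A_z=\{\tau_z\le1\},\qquad\pi(z)=\mathbb P(A_z),\qquad e_j(z)=\mathbb E\big[(z-M_{\tau_z})^j\mathbf 1_{A_z}\big],\quad j=1,2.$$
Then $e_1(z)=\mathbb E[(z-S_1)\mathbf 1_{A_z}]$ and $e_1^2\le\pi e_2$. The area formula for Lipschitz functions gives
$$\mathcal E(S)=\int_0^\infty\mathbb E\sum_{t:\,S_t=z}(z-M_t)^2\,\frac{dz}{z^3}\ \ge\ \int_{s_0}^\infty\frac{e_2(z)}{z^3}\,dz.\tag{8}$$

The next lemma supplies the lower bounds in both remaining theorems.

**LEMMA 4.1.** *Let $s_0\le b_i\le z_i$ for $i=1,\dots,m$. There are models $S^\delta$ with $\mathbb P(\bar S_1^\delta\ge z_i)\ge q(b_i)$ for all $i$, such that*
$$\lim_{\delta\downarrow0}\mathcal E(S^\delta)=2\sum_iq(b_i)J(b_i,z_i),\qquad\liminf_{\delta\downarrow0}\mathbb P(\bar S_1^\delta\ge z)\ge q(z)\quad\text{for a.e. }z.$$

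*Proof.* Apply Lemma 2.2 to $Z^*$ and its hitting times of the levels $b_i$, truncated at 1. The resulting polygon has a vertex at height $b_i$ with probability $q(b_i)$.

After every vertex insert $m$ time slots in which no new information arrives, and rescale time to $[0,1]$. In the $i$-th slot the path stays constant, unless this vertex is the first one at height $b_i$. In that case the path goes linearly to $z_i$ and back. During this spike $M=b_i$, so the spike adds $2J(b_i,z_i)$ to $\int D^2|d\ln S|$. The edges of the polygon contribute at most $c\delta$ to $\mathcal E$. Finally, the maximum of the polygon tends to $\max Z^*$ in probability, which gives the last assertion at every continuity point of $q$. ∎

*Proof of Theorem 1.4.* Denote the supremum in the theorem by $T(B)$. We first show that
$$P_\lambda(\mathbf 1_{\{\max s\ge B\}})=T(B).\tag{9}$$
Lemma 4.1 with a single spike gives the inequality "$\ge$".

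For the converse, take any model. Let $b$ be the largest point of $[s_0,B]$ with $q(b)\ge\pi(B)$, and consider $z\in(b,B)$. Since $\pi(z)\ge\pi(B)$, inequality (6) forces $\mathbb E(S_1\,|\,A_z)\le b$. Thus $e_1(z)\ge\pi(z)(z-b)$, and so $e_2(z)\ge\pi(B)(z-b)^2$.

The same cost is paid on the way down. Let $\tau_z'=\inf\{t>\tau_z:S_t<z\}$ and $A_z'=\{\tau_z'\le1\}$. On $A_z\setminus A_z'$ we have $S_1\ge z$. Therefore
$$\mathbb E\big[(z-M_{\tau_z'})\mathbf 1_{A_z'}\big]=\mathbb E\big[(z-S_1)\mathbf 1_{A_z'}\big]\ge e_1(z)\ge\pi(z)(z-b).$$
As $\mathbb P(A_z')\le\pi(z)$, the Cauchy–Schwarz inequality gives $\mathbb E[(z-M_{\tau_z'})^2\mathbf 1_{A_z'}]\ge\pi(B)(z-b)^2$.

For almost every $z$, a Lipschitz path has a nonzero derivative at each time when it equals $z$. For such $z$, the times $\tau_z$ and $\tau_z'$ are distinct points of the level set whenever they are finite. Now (8) gives $\mathcal E(S)\ge2\pi(B)J(b,B)$. Since $T(B)\ge0$, we conclude that
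$$\pi(B)-\frac{\mathcal E(S)}{4\lambda}\le\pi(B)\Big(1-\frac{J(b,B)}{2\lambda}\Big)\le T(B).$$
This proves (9).

Put $J(b,B)=0$ for $b>B$. Then $T(B)=\sup_{b\ge s_0}q(b)(1-J(b,B)/(2\lambda))$ and $0\le\partial_BJ\le1/s_0$, so $T$ is continuous. For $s_0<B'<B<B''$ choose Lipschitz functions $F_1,F_2$ with
$$\mathbf 1_{[B'',\infty)}\le F_1\le\mathbf 1_{[B,\infty)}\le F_2\le\mathbf 1_{[B',\infty)}.$$
By Theorem 1.3 for $F_j(\max s)$ and by (9), all limit points of the one-touch prices lie in $[T(B''),T(B')]$. Hence the prices converge to $T(B)$.

Finally, let $B<r$. By (7), $q(b)-q(B)\ge q(B)(B-b)/(r-l)$, whereas $J(b,B)=O((B-b)^3)$. Taking $b$ close to $B$ gives $T(B)>q(B)$. ∎

## 5. Lookback options

The constant $4/9$ comes from the following function.

**LEMMA 5.1.** *There is a $C^1$ function $w(y,x)$ on $\mathbb R\times[0,\infty)$, concave in $y$, such that*
$$|w_x(y,x)|\le(y-x)^2,\qquad w_y(y,0)\le y^2-9y+9,\qquad|w(y,x)|\le\tfrac43+16|y-x|.$$

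*Proof.* Write $u=(1-x)^+$, $v=(4-x)^+$ and $t=y-1$. The table defines $w$ and lists its partial derivatives.

| Row | Range of $y$ | $w$ | $w_y$ | $w_x$ |
|---|---|---|---|---|
| 1 | $(-\infty,0]$ | $4y-\frac43$ | $4$ | $0$ |
| 2 | $[0,1-\frac u2]$ | $\frac43t^3$ | $4t^2$ | $0$ |
| 3 | $[1-\frac u2,1]$ | $\frac13u^3+u^2t$ | $u^2$ | $-u^2-2ut$ |
| 4 | $[1,1+2u]$ | $\frac13(u+t)^3-\frac92ut^2$ | $(u+t)^2-9ut$ | $\frac92t^2-(u+t)^2$ |
| 5 | $[1+2u,4]$ | $-\frac13((y-x)^+)^3$ | $-((y-x)^+)^2$ | $((y-x)^+)^2$ |
| 6 | $[4,\infty)$ | $-\frac13v^3-v^2(y-4)$ | $-v^2$ | $v^2+2v(y-4)$ |

On the five boundaries, adjacent rows give the same triples $(w,w_y,w_x)$, namely
$$(-\tfrac43,4,0),\quad(-\tfrac16u^3,u^2,0),\quad(\tfrac13u^3,u^2,-u^2),\quad(-9u^3,-9u^2,9u^2),\quad(-\tfrac13v^3,-v^2,v^2).$$
For $x\ge1$, rows 3 and 4 reduce to the point $y=1$, where all entries vanish. Thus $w$ is $C^1$. In row 4 we have $w_{yy}=2t-7u\le0$, and in the other rows $w_y$ is clearly nonincreasing in $y$. So $w$ is concave in $y$.

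The first inequality needs checking only in rows 3 and 4 with $x<1$, where $y-x=u+t$, and in row 6 with $x<4$.

- In row 3, $0\le-w_x=(y-x)^2-t^2$.
- In row 4, the bound $t\le2u$ gives $0\le\frac92t^2\le2(u+t)^2$.
- In row 6, $0\le w_x=(y-x)^2-(y-4)^2$.

For the second inequality let $x=0$ and $Q(y)=y^2-9y+9$.

- In rows 1 and 2, $w_y\le4<Q(\frac12)\le Q(y)$.
- In row 3, $w_y=1\le Q(y)$, and in row 4, $w_y=Q(y)$.
- In row 5, $Q(y)-w_y=(2y-3)(y-3)\ge0$.
- In row 6, $w_y=-16<-\frac{45}4=\min Q$.

The third inequality follows from $|w_y|\le16$ and $w(x,x)=-\frac43u^3$. ∎

**LEMMA 5.2.** *Let $S$ be a model, $s_0\le\alpha<\beta$, $\rho=\tau_\alpha\wedge1$ and $\tau=\tau_\beta\wedge1$. For every $\eta>0$,*
$$9\eta\int_\alpha^\beta e_1\,dz\le\beta^3\,\mathbb E\int_\rho^\tau D^2|d\ln S|+9\eta^2\int_\alpha^\beta\pi\,dz+3\eta^3+16\beta\eta^2\,\mathbb E\big(|D_\rho|+|D_\tau|\big).$$

*Proof.* Put
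$$U_t(m)=\eta^3w\Big(\frac{\bar S_t-m}\eta,\frac{\bar S_t-S_t}\eta\Big).$$
For almost every $t$, either $S_t<\bar S_t$ and $\bar S_t'=0$, or $S_t=\bar S_t$ and $S_t'=\bar S_t'\ge0$. The first two inequalities of Lemma 5.1 cover these two cases. They give, for each fixed $m$,
$$\frac d{dt}U_t(m)\le(S_t-m)^2|S_t'|+\big(9\eta^2-9\eta(S_t-m)\big)\bar S_t'.\tag{10}$$

Let $t_i=(\rho\vee\frac in)\wedge\tau$. Concavity gives $\mathbb EU_{t_i}(M_{t_{i+1}})\le\mathbb EU_{t_i}(M_{t_i})$. Integrate (10) pathwise over $[t_i,t_{i+1}]$ with $m=M_{t_{i+1}}$, take expectations and sum over $i$. Then let $n\to\infty$. Right-continuity of $M$ and bounded convergence yield
$$\mathbb E\big[U_\tau(M_\tau)-U_\rho(M_\rho)\big]\le\mathbb E\int_\rho^\tau(S-M)^2|dS|+\mathbb E\int_\rho^\tau\big(9\eta^2-9\eta(S-M)\big)\,d\bar S.$$
After the substitution $t=\tau_z$, the last term equals $\int_\alpha^\beta(9\eta^2\pi-9\eta e_1)\,dz$.

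On $[0,\tau]$ we have $S\le\beta$. Hence $(S-M)^2|dS|\le\beta^3D^2|d\ln S|$, and the third inequality of Lemma 5.1 gives $|U_t(M_t)|\le\frac43\eta^3+16\beta\eta^2|D_t|$. The claim follows. ∎

*Proof of Theorem 1.5.* We have $P_0(\Phi)=\int_{s_0}^\infty fq\,dz$, and $\mathbb E\Phi(S)=\int_{s_0}^\infty f\pi\,dz$ for every model. Put $I=\int_{s_0}^rz^3f^2k^2q\,dz$. This is the integral in the theorem, and it is finite under either assumption.

*Lower bound.* Let $s_0<\alpha<\beta<r$ and $\zeta>0$. For small $\lambda$ put
$$z_i=\alpha+2i\zeta\lambda,\qquad b_i=z_i-3\zeta\lambda.$$
Apply Lemma 4.1 with the indices $1\le i\le(\beta-\alpha)/(2\zeta\lambda)$. By Fatou's lemma,
$$P_\lambda(\Phi)-P_0(\Phi)\ge\sum_i\int_{z_{i-1}}^{z_i}f(z)\big(q(b_i)-q(z)\big)\,dz-\frac1{2\lambda}\sum_iq(b_i)J(b_i,z_i).\tag{11}$$

For $z\in(z_{i-1},z_i]$, the quotient $(q(b_i)-q(z))/(z-b_i)$ is uniformly bounded and tends to $|q'(z)|$ almost everywhere. The sawtooth function $(z-b_i)/\lambda$ runs from $\zeta$ to $3\zeta$ with period $2\zeta\lambda$, so it converges weakly in $L^2$ to $2\zeta$. Moreover, $J(b_i,z_i)=(9+o(1))\zeta^3\lambda^3z_i^{-3}$ uniformly in $i$. The right-hand side of (11), divided by $\lambda$, therefore tends to
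$$\int_\alpha^\beta\Big(2\zeta fk-\frac{9\zeta^2}{4z^3}\Big)q\,dz.$$
The construction can be carried out on finitely many disjoint intervals at once. So $\zeta$ may be any nonnegative step function on $[\alpha,\beta]$. Let $\zeta\to\frac49z^3fk$ in $L^2(\alpha,\beta)$, and then let $\alpha\downarrow s_0$ and $\beta\uparrow r$. This gives
$$\liminf_{\lambda\downarrow0}\frac{P_\lambda(\Phi)-P_0(\Phi)}\lambda\ge\frac49I.$$

*Upper bound.* For each $\lambda$ take a model that is optimal up to $\lambda^2$. Then $\mathcal E(S)=O(\lambda)$. By Lemma 2.1, $\mathbb E|D_\tau|=O(\lambda^{1/3})$ uniformly over stopping times $\tau\le1$. Fix $\epsilon\in(0,1)$ and $y_0\in(0,r-s_0)$, and put $\hat z=r-y_0$.

For $s_0<z\le\hat z$ we have
$$\pi(z)\big(z-\xi(z)\big)=\mathbb E\big[(S_1-\xi(z))\mathbf 1_{A_z}\big]+e_1(z)\le C(\xi(z))+e_1(z).$$
By (7), this means that $\pi-q\le ke_1$ almost everywhere on $(s_0,\hat z]$. In particular, $\pi\le q+O(\lambda^{1/3})$ there.

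Partition $(s_0,\hat z]$ into finitely many intervals $(\alpha_j,\beta_j]$. Let $a$ be a step function with a value $a_j>0$ on the $j$-th interval. Since $e_1^2\le e_2$,
$$f(\pi-q)\le ae_1+\frac{\epsilon e_2}{4\lambda z^3}+\frac\lambda\epsilon z^3(fk-a)^2\qquad\text{a.e. on }(s_0,\hat z].\tag{12}$$
Apply Lemma 5.2 on the $j$-th interval with $\eta=4\lambda\beta_j^3a_j/(9(1-\epsilon))$, and multiply by $a_j/(9\eta)$. The corresponding time intervals do not overlap, so summation gives
$$\int_{s_0}^{\hat z}ae_1\,dz\le\frac{1-\epsilon}{4\lambda}\,\mathcal E(S)+\frac{4\lambda}{9(1-\epsilon)}\sum_j\beta_j^3a_j^2\int_{\alpha_j}^{\beta_j}q\,dz+O(\lambda^{4/3}).\tag{13}$$

It remains to treat the levels above $\hat z$. In case (i) we take $y_0$ so small that $f$ vanishes there, and put $\psi=0$.

In case (ii), $q(r)\le\mu((K,r])$ for every $K<r$, so $q(r-)=q(r)=0$. Thus $\sqrt q$ is absolutely continuous on $\mathbb R$, with a square integrable derivative. By the Hardy–Littlewood maximal theorem, the function
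$$\psi(z):=\sup_{y>0}\frac{\sqrt{q(z-y)}-\sqrt{q(z)}}y$$
belongs to $L^2(\mathbb R)$.

Consider $z>\hat z$ with $\pi(z)>q(z)$, and put $y=e_1(z)/\pi(z)$. By (6), $\pi(z)\le q(z-y)$, so $y>0$ and $z-y\le r$. Also $\pi y^2\le e_2$. If $y>y_0$, then $\pi\le e_2/y_0^2$. If $y\le y_0$, then $z\le r+y_0$ and
$$\pi-q\le2\sqrt\pi\,(\sqrt\pi-\sqrt q)\le2\sqrt\pi\,y\,\psi\le2\sqrt{e_2}\,\psi.$$
Since $z^3f$ is bounded, in both cases (i) and (ii) we obtain, for small $\lambda$,
$$f(\pi-q)\le\frac{\epsilon e_2}{4\lambda z^3}+\frac{4\lambda}\epsilon z^3f^2\psi^2\,\mathbf 1_{\{z\le r+y_0\}}\qquad\text{on }(\hat z,\infty).\tag{14}$$

Integrate (12) and (14), and use (13) and (8). The multiples of $\mathcal E(S)$ add up to $\mathcal E(S)/(4\lambda)$, which is exactly the penalty. Hence
$$\limsup_{\lambda\downarrow0}\frac{P_\lambda(\Phi)-P_0(\Phi)}\lambda\le\frac4{9(1-\epsilon)}\sum_j\beta_j^3a_j^2\int_{\alpha_j}^{\beta_j}q\,dz+\frac1\epsilon\int_{s_0}^{\hat z}z^3(fk-a)^2dz+\frac4\epsilon\int_{r-y_0}^{r+y_0}z^3f^2\psi^2dz.$$
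First let $a\to fk$ in $L^2(s_0,\hat z)$, along partitions whose mesh tends to zero. Then let $y_0\downarrow0$, and finally $\epsilon\downarrow0$. The right-hand side tends to $\frac49I$. ∎

**REMARK 5.3.** Assumption (ii) holds if, near $r$, the measure $\mu$ has a density comparable to $(r-x)^\chi$ for some $\chi>0$. Indeed, $C(z)$ is then comparable to $(r-z)^{2+\chi}$, and the strike $K=2z-r$ gives $q(z)=O((r-z)^{1+\chi})$. Since $k=q/C(\xi)\le q/C$, we get $q'^2/q\le q^3/C^2=O((r-z)^{\chi-1})$, which is integrable.
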